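# Reconstructing the Hidden Mother Process: A Sharp Threshold for the Number of Multi-Dimensional Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In stochastic event synchrony (SES), $N$ observed point processes are modeled as copies of a hidden "mother" process, each corrupted by deletions and jitter. We determine how many copies are needed to reconstruct the mother process. We consider $M\to\infty$ independent uniform mother events on the unit torus of fixed dimension $d\ge2$. Events are deleted independently and perturbed by centered Gaussian noise. The deletion probability and the noise covariance are fixed, and they and $M$ are known.

We prove that $\log N$ has a sharp threshold of order $M^{1/d}\sqrt{\log M}$, and we compute its constant. For $d=2$ and jitter standard deviation $\sigma$, it equals $4\sigma\sqrt{\pi M\log M}$. Above the threshold, all but a vanishing fraction of the events can be located with superpolynomial accuracy. Below it, every estimator has an average error comparable to the spacing between events. For Poisson processes with the same intensity, the threshold is $8\pi\sigma^2M$ when $d=2$. The results are information-theoretic; we do not give an efficient algorithm.

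*Key words:* stochastic event synchrony, sample complexity, permutation mixture, cumulant, super-resolution

## 1 Introduction

Dauwels, Weber, Vialatte, Musha and Cichocki [1] describe the interdependence of $N$ point processes through a hidden mother process, which is copied, thinned and perturbed. They point out that synchrony could be quantified by first reconstructing that process. Since this is a difficult high-dimensional problem, they instead align the observed events to exemplars. This leaves open when the mother process can be reconstructed at all.

We answer this question for many uniformly distributed events in a periodic window of dimension $d\ge2$, with fixed and known deletion probability and Gaussian jitter. In that regime the jitter is much larger than the spacing between events, so the copies do not form visible clusters.

The closest earlier results are of three kinds.

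- Geometric planted matching [2], recently extended to several views [3], concerns recovering the alignment. It needs noise that is small enough for the alignment to be identifiable.
- Pooling the events leads to Gaussian mixture learning, where poorly separated means require very many samples [4–6]. This reduction ignores that each mother event is copied at most once per process. Han and Niles-Weed [7] showed that a single complete shuffled copy is within bounded $\chi^2$ divergence of an independent sample. Their theorem is one of our tools. We find that the two models nevertheless need very different numbers of copies.
- In fluctuation and antibunching microscopy, cumulants of order $r$ narrow a Gaussian blur by a factor $\sqrt r$, at the price of more noise [8, 9]. This trade-off has been studied for a few emitters [10, 11]. We use the same idea, with $r$ growing with $M$.

To our knowledge, even the order of $\log N$ was not known for the present model. We obtain its leading constant, with a lower bound that covers all estimators.

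Section 2 explains the idea, and Section 3 states the theorem. Sections 4 and 5 prove its two halves. Section 6 makes the comparison with Poisson processes.

## 2 Principle

Measure frequency in units of the inverse jitter. A Fourier coefficient of the mother process at frequency $R$ is then attenuated by $e^{-R^2/2}$. Estimating it from the average of the copies takes about $e^{R^2}$ copies.

The same coefficient appears in a cumulant of order $r$, evaluated at $r$ frequencies of size $R/r$. There the attenuation is only $e^{-R^2/2r}$, but the other events contribute a variance of about $(M/r)^r$. The logarithm of the number of copies becomes

$$R^2/r+r\log(M/r).$$

For $R$ of order $M^{1/d}$, the minimum over $r$ is about $2R\sqrt{(1-1/d)\log M}$.

The mother process has $dM$ real coordinates. This suggests choosing $R$ so that there are $dM$ frequencies below it. Similar counts appear in work on collective density variables [12] and Fourier sampling [13].

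We show that both steps of this calculation are exact to leading order. For the second step we cannot use separation conditions such as those of [14], which random events violate.

## 3 Statistical Model

Fix $d\ge2$, $p\in(0,1]$ and a positive definite $d\times d$ matrix $V$. Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. The mother process $Z=(z_1,\dots,z_M)$ consists of independent uniform points of $\mathbb T$.

Given $Z$, the unordered sets $X_1,\dots,X_N$ are independent. Each is obtained by keeping every event independently with probability $p$ and adding independent $\mathcal N(0,V)$ displacements modulo 1. This is the copy, deletion and perturbation model of [1], conditioned on $M$, with periodic boundary and zero offsets. The parameters $M,p,V$ are known.

Write $K=M^{1/d}$ and $L=\log M$. We measure errors relative to the spacing $1/K$:

$$\operatorname{err}(Z,\hat Z)=\min_{\pi}\frac1M\sum_{j=1}^M\min\{1,\,K\operatorname{dist}(z_j,\hat z_{\pi(j)})\},$$

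where $\pi$ ranges over permutations. Let $\omega_d$ be the volume of the unit ball, and set

$$\sigma=(\det V)^{1/(2d)},\qquad R_*=2\pi\sigma\Big(\frac{dM}{\omega_d}\Big)^{1/d},\qquad T_*=2R_*\sqrt{(1-1/d)L}.$$

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and let $M\to\infty$ in the model above.*

*(i) Suppose $\log N\ge(1+\varepsilon)T_*$, and draw $\hat Z$ from the posterior distribution. With probability tending to one, some permutation matches all but $o(M)$ events of $Z$ to events of $\hat Z$ within distance $e^{-K/L^2}$. In particular, $\mathbb E\operatorname{err}(Z,\hat Z)\to0$.*

*(ii) There is a constant $c>0$ such that, if $\log N\le(1-\varepsilon)T_*$ and $M$ is large, every estimator satisfies $\mathbb E\operatorname{err}(Z,\hat Z)\ge c$.*

In the time-frequency plane, with $V=\operatorname{diag}(s_t,s_f)$, the threshold is

$$T_*=4(s_ts_f)^{1/4}\sqrt{\pi M\log M}.$$

It does not depend on $p$.

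We now fix notation for the proofs. Positive constants $c,C$ may depend on the fixed parameters, and $M$ is always large. "With high probability" means with probability tending to one. For $k\in\mathbb Z^d$ let

$$e_k(x)=e^{2\pi i k\cdot x},\qquad \|k\|_V=2\pi\sqrt{k^TVk},\qquad F_k(Z)=\sum_j e_k(z_j).$$

The density $\varphi_z$ of a perturbed copy of $z$ lies between two positive constants, and $\int e_k\varphi_z=e^{-\|k\|_V^2/2}e_k(z)$.

For a fixed $\beta>0$ we write

$$R=\beta R_*,\qquad \Lambda=\{k:0<\|k\|_V\le R\},\qquad m=|\Lambda|=(\beta^d+o(1))\,dM.$$

Let $\Phi(Z)=M^{-1/2}(F_k(Z))_{k\in\Lambda}$. Its Jacobian divided by $K$ is the $m\times dM$ matrix $J(Z)$ with entries

$$J_{k,(j,a)}=\frac{2\pi i\,k_a\,e_k(z_j)}{K\sqrt M}.\tag{1}$$

We use (1), with the same normalization, for any number of points. The block of $d$ columns belonging to a point $x$ is denoted $J_x$, and $\|J_x\|\le C$. For real points, we identify conjugate-symmetric vectors isometrically with $\mathbb R^m$, so that $\Phi$ and $J$ are real.

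## 4 Statistical Inference

We first estimate the coefficients $F_k$. Next we show that slightly more than $dM$ of them determine the events stably.

### 4.1 Estimation of the Fourier Coefficients

**Proposition 1.** *Fix $\beta>0$ and suppose $\log N\ge\beta T_*$. There are estimators $\hat F_k$ such that, for every $Z$, with probability at least $1-1/M$,*

$$\max_{k\in\Lambda}|\hat F_k-F_k(Z)|\le N^{-1/2}e^{(\beta/2+o(1))T_*}.$$

*Proof.* Let $r=\lceil R/\sqrt{(1-1/d)L}\,\rceil$. Fix $k\in\Lambda$ and let $\zeta=\lfloor k/r\rfloor$ coordinatewise. There are integers $\alpha_v\ge0$, indexed by $v\in\{0,1\}^d$, such that $\sum\alpha_v=r$ and $\sum\alpha_v(\zeta+v)=k$. Moreover, $\|\zeta+v\|_V\le h:=R/r+C$.

For complex $t=(t_v)$ define

$$g_t=\sum_v t_ve_{\zeta+v},\qquad f_t=\frac1p\sum_v t_v\,e^{\|\zeta+v\|_V^2/2}e_{\zeta+v},$$

$$G(t)=\prod_{j}(1+g_t(z_j)),\qquad \hat G(t)=\frac1N\sum_{i=1}^N\prod_{x\in X_i}(1+f_t(x)).$$

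The coefficient of $t^\alpha$ in $\log G$ is $(-1)^{r-1}\frac{(r-1)!}{\alpha!}F_k$. Define $\hat F_k$ by the same relation from the power series of $\log\hat G$.

Let $\rho^2=(r/M)e^{-h^2}$. If all $|t_v|\le2\rho$, then $|g_t|\le1/2$ and $|f_t|^2\le Cr/M$. Each product in $\hat G$ consists of $M$ independent factors, one per mother event, with means $1+g_t(z_j)$ and variances at most $Cr/M$. Hence $\mathbb E|\hat G/G-1|^2\le e^{Cr}/N$.

Cauchy's formula and Markov's inequality now give, with probability at least $1-M^{-3}$,

$$\sup_{|t_v|\le\rho}|\hat G/G-1|\le e^{Cr}N^{-1/2}\le1/2.$$

On this event, apply Cauchy's estimate to $\log(\hat G/G)$ and use $r!/\alpha!\ge1$. This yields $|\hat F_k-F_k|\le2r\rho^{-r}e^{Cr}N^{-1/2}$. Finally,

$$\log\rho^{-2r}=r\log(M/r)+R^2/r+O(R)=(\beta+o(1))T_*.$$

A union bound over $\Lambda$ completes the proof. ∎

### 4.2 Rank of the Jacobian

We use a special case of a theorem of Laface and Postinghel [15, Theorem 2.1]. A polynomial in $d-1$ variables, of degree at most $2d-1$ in each, is zero if it vanishes together with its gradient at $(2d)^{d-1}/d$ general points. For $d=2$ this is Hermite interpolation. The tiling argument below follows the tropical method of Draisma [16].

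**Lemma 1.** *Let $\Omega$ be the set of integer points in a convex set of diameter at most $\rho$, where $\rho\ge1$, and let $\theta\in[-\frac12,\frac12]^d$. Consider the matrix with rows $\kappa\in\Omega$, columns $(j,a)$, and entries $(\theta+\kappa)_a\,e_\kappa(w_j)$. In the row $\kappa=0$, the vector $\theta$ may be replaced by any vector. For almost all $w_1,\dots,w_n\in\mathbb T$:*

*(a) the columns are independent if $dn\le|\Omega|-C\rho^{d-1}$;*

*(b) the rows are independent if $dn\ge|\Omega|+C\rho^{d-1}$ and the vector in row $0$ is nonzero.*

*Proof.* Tile $\mathbb Z^d$ by the grid of boxes of size $2d\times\dots\times2d\times1$. Let $\Omega_0$ be the union of the tiles that lie in $\Omega$ and have $\kappa_d\ne0$. Then $|\Omega\setminus\Omega_0|=O(\rho^{d-1})$.

Assign $(2d)^{d-1}/d$ points to each tile $\tau\subset\Omega_0$. On $\tau$, the number $\theta_d+\kappa_d$ is a nonzero constant. Column operations therefore turn the square block of $\tau$ into the matrix of the interpolation problem above. Its determinant is a nonzero Laurent polynomial in the variables $e^{2\pi iw_{j,a}}$.

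Expand the determinant with rows $\Omega_0$ along these groups of columns. Its terms correspond to partitions $(\Omega_\tau)$ of $\Omega_0$ with $|\Omega_\tau|=|\tau|$. Give the variables of tile $\tau$ the weight vector $c_\tau$, the center of $\tau$. A term is then homogeneous of weight

$$\sum_\tau\sum_{\kappa\in\Omega_\tau}c_\tau\cdot\kappa=\text{const}-\tfrac12\sum_\tau\sum_{\kappa\in\Omega_\tau}|\kappa-c_\tau|^2.$$

This weight is uniquely maximal when $\Omega_\tau=\tau$ for all $\tau$. That term is nonzero, so the determinant is nonzero. This proves (a).

For (b), a nontrivial combination of the rows, evaluated at a new point, is a nonzero vector-valued trigonometric polynomial of that point. Each further general point therefore raises the rank until it is full. At most $|\Omega\setminus\Omega_0|$ further points are needed. ∎

We combine this lemma with two standard facts about Mahler measure [17]. Let $P$ be a nonzero Laurent polynomial, evaluated at independent uniform points of the unit circle.

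- **(M1)** If $P$ has Gaussian integer coefficients, then $\mathbb E\log|P|\ge0$.
- **(M2)** If its degree and number of variables are bounded, then $\mathbb E\log|P|\ge\log\max|\text{coefficient}|-C$.

### 4.3 From Fourier Coefficients to Events

Full rank only shows that there are finitely many solutions. To exclude false ones, we show that two solutions must have nearly the same tangent space, and that this space determines most of the events. This route is familiar in exact algebraic identifiability [18]. Here we need a version that tolerates errors.

**Proposition 2.** *Fix $\beta>1$. Let $Z$ and $Z'$ each be uniform on $\mathbb T^M$, with an arbitrary joint law. Suppose that, with probability at least $1-2/M$,*

$$\max_{k\in\Lambda}|F_k(Z)-F_k(Z')|\le e^{-2K}.\tag{2}$$

*Then, with high probability, all but $o(M)$ points of $Z'$ lie within $e^{-K/L^2}$ of $Z$.*

*Proof.* Put $\eta=1/\lceil e^K\rceil$ and $\lambda=e^{L^5}$. We write $H$ for entropy and $h$ for differential entropy.

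*Step 1: the tangent spaces nearly agree.* Apply Lemma 1(a) with $\theta=0$ and $\Omega=\Lambda\cup\{0\}$. It shows that some $dM$ of the functions $2\operatorname{Re}F_k$, $2\operatorname{Im}F_k$ form a map $\Psi$ whose Jacobian determinant is not identically zero. By (M1), $\mathbb E\log|\det D\Psi|\ge0$. By Bézout's theorem, each value has at most $e^{CML}$ regular preimages. Changing variables gives $h(\Psi(Z))\ge-CML$.

Let $W,Q,Q'$ be $\Psi(Z),Z,Z'$ rounded to the grid of mesh $\eta$. Then $H(W)\ge dM\log(1/\eta)-CML$. Since $\Psi$ is $M^C$-Lipschitz, both $H(W|Q)$ and $H(W|Q')$ are at most $CML$. In the second bound, the failure of (2) contributes only $O(K)$.

Now $I(Q;Q')\ge H(W)-H(W|Q)-H(W|Q')$, so $H(Q,Q')\le dM\log(1/\eta)+CML$. With $\chi$ the indicator of (2), it follows that

$$h(Z'\mid Q,Q',\chi)\ge dM\log\eta-CML.\tag{3}$$

Write $J=J(Q)$, $J'=J(Q')$ and $\Sigma=\eta^2I+JJ^T$. Under (2), Taylor's formula gives

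$$J'(Z'-Q')=b(Q,Q')+J(Z-Q)+O(\eta^2M^C)$$

for some function $b$. We have $\|\Sigma^{-1/2}J\|\le1$ and $\|\Sigma^{-1/2}\|\le1/\eta$. Given $Q,Q'$ and (2), the difference $x$ between any two possible values of $Z'$ therefore satisfies

$$x^T(I+J'^T\Sigma^{-1}J')x\le\eta^2M^C.$$

These values lie in a set of volume at most $(\eta M^C)^{dM}\det(I+J'^T\Sigma^{-1}J')^{-1/2}$. When (2) fails, the volume is at most $\eta^{dM}$ and the log-determinant is at most $CMK$. Comparison with (3) gives

$$\mathbb E\log\frac{\det(\eta^2I+JJ^T+J'J'^T)}{\det(\eta^2I+JJ^T)}\le CML.\tag{4}$$

Replacing $Q,Q'$ by $Z,Z'$ changes both quadratic forms by factors of at most $M^C$. Hence (4) also holds with $J=J(Z)$ and $J'=J(Z')$, which we use from now on. With high probability, the logarithm in (4) is at most $ML^2$.

Let $t(x)$ be the first column of $J_x$. Starting from $Y=\emptyset$, keep adding to $Y$ any $x\in Z'$ with

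$$t(x)^T\Big(\eta^2I+JJ^T+\sum_{y\in Y}t(y)t(y)^T\Big)^{-1}t(x)>\lambda^2.$$

Each addition multiplies the determinant of the matrix in parentheses by more than $\lambda^2$. The procedure therefore stops with $|Y|\le M/L^3$. Every $x\in Z'$ then has a representation

$$v_x:=t(x)-\sum_{y\in Y}c_yt(y)=\sum_{z\in Z}J_zc_z+\eta c_0,\tag{5}$$

where the coefficients depend on $x$ and have total Euclidean norm at most $\lambda$.

*Step 2: the representations are sparse outside a common set.* Let $1+3\gamma=\beta^d$, $n_1=\lceil(1+\gamma)M\rceil$ and $n_2=\lfloor(1+2\gamma)M\rfloor$. For $n$ independent uniform points, consider the $d\times d$ Schur complement belonging to the last point in the Gram matrix $J^TJ$. Let $\Delta_n$ be its expected log-determinant.

The sequence $\Delta_n$ is non-increasing and at most $C$. Lemma 1(a) and (M1) give $\sum_{n\le n_2}\Delta_n\ge-CML$. Consequently $\Delta_{n_1}\ge-CL$.

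Enlarge $Z$ to a set $Z^+$ of $n_1$ independent uniform points. Call $z\in Z^+$ *good* if its Schur complement with respect to all other points is at least $\lambda^{-2}I$. For good $z$ there is a $d\times m$ matrix $D_z$, determined by the set $Z^+$, such that

$$D_zJ_z=I,\qquad D_zJ_w=0\quad(w\in Z^+\setminus\{z\}),\qquad\|D_z\|\le\lambda.$$

The Schur complements have norm at most $C$. By Markov's inequality, a point fails to be good with probability at most $C/L^4$. With high probability, at most $M/L^3$ points fail.

Put $\tau=M\eta\lambda^2$ and $S(v)=\{z\text{ good}:|D_zv|>\tau\}$. We claim that there is a constant $C_1$ such that, with high probability, the following holds for every $q\ge1$ and every linear combination $v$ of $q$ vectors $t(w)$ with arbitrary $w\in\mathbb T$:

$$S(v)\subset Z\ \Longrightarrow\ |S(v)|\le C_1qL.\tag{6}$$

By Warren's theorem [19], $n$ real polynomials of degree at most $D$ in $l$ variables have at most $(CnD)^l$ sign patterns. Apply it to $|D_zv|^2-\tau^2$, taking as variables the coefficients of the combination and the sines and cosines of the positions. Given $Z^+$, there are thus at most $e^{CqL}$ possible sets $S(v)$.

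Given the unordered set $Z^+$, the set $Z$ is a uniform $M$-subset of it. It contains a fixed set of size $s$ with probability at most $(1+\gamma)^{-s}$. A union bound proves (6).

Take distinct $x_1,\dots,x_q\in Z'$ and let $v=\sum\pm v_{x_i}$ with independent random signs. By (5), $S(v)\subset Z$. Each element of $\bigcup_iS(v_{x_i})$ belongs to $S(v)$ with probability at least $1/2$, as one sees by flipping a single sign. So (6) gives

$$\Big|\bigcup_{i\le q}S(v_{x_i})\Big|\le2C_1(q+|Y|)L.$$

Choose points $x_i$ successively, as long as some choice adds more than $4C_1L$ elements to this union. There can be at most $|Y|$ choices. Let $P$ consist of the final union, the set $Y$, and the points of $Z^+$ that are not good. Then $|P|\le CM/L^2$. For each $x\in Z'$, the set $S_x=S(v_x)\setminus P$ lies in $Z$ and has at most $4C_1L$ elements.

Applying $D_z$ to (5) shows that $|c_z|\le2\tau$ for $z\in Z\setminus(P\cup S_x)$. Therefore

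$$\operatorname{dist}\big(t(x),\ \text{column span of }(J_w)_{w\in P\cup S_x}\big)\le M^C\tau.\tag{7}$$

*Step 3: a test function.* Let $b=\lfloor cK\rfloor$ with $c$ small, and let $E_w=(2b+1)^{-d/2}(e_k(w))_{|k|_\infty\le b}$. Let $\Pi$ be the orthogonal projection onto the span of the $E_w$ with $w\in P$. Then

$$\sum_{x\in Z'}|\Pi E_x|^2\le|P|^{1/2}\,\Big\|\sum_{x\in Z'}E_xE_x^*\Big\|_F.$$

The squared Frobenius norm has mean $M+M(M-1)(2b+1)^{-d}\le CM$, so with high probability it is at most $ML$. Thus $|\Pi E_x|^2\le1/2$ for all but $CM/\sqrt L$ points $x\in Z'$.

Fix such an $x$ and let $\delta=\operatorname{dist}(x,Z)$. The function $g(w)=E_x^*(I-\Pi)E_w$ vanishes on $P$, and satisfies $|g|\le1$ and $g(x)\ge1/2$. For each $z\in S_x$, choose a coordinate $a(z)$ in which $x$ and $z$ are at least $\delta/\sqrt d$ apart. Define

$$f(w)=(e^{2\pi iw_1}-e^{2\pi ix_1})\,g(w)^2\prod_{z\in S_x}\Big(\frac{e^{2\pi iw_{a(z)}}-e^{2\pi iz_{a(z)}}}2\Big)^2.$$

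The frequencies of $f$ lie in $\Lambda\cup\{0\}$, and $|f|\le2$. Its gradient vanishes on $P\cup S_x$, while $|\partial_1f(x)|\ge(c\delta)^{CL}$.

Pairing with the Fourier coefficients of $f$ is a linear functional of norm at most 2. It maps column $a$ of $J_w$ to $\partial_af(w)/(K\sqrt M)$. Hence (7) gives $(c\delta)^{CL}\le e^{-K+O(L^5)}$, and so $\delta\le e^{-K/L^2}$. ∎

*Proof of Theorem 1(i).* Take $\beta=1+\varepsilon/2$. Since $T_*/K\to\infty$, the error in Proposition 1 is at most $e^{-2K}/2$. The pair consisting of $\hat Z$ and the data has the same law as the pair consisting of $Z$ and the data. So $\hat F_k$ approximates $F_k(\hat Z)$ equally well, and Proposition 2 applies with $Z'=\hat Z$.

With high probability, the points of $\hat Z$ are at least $M^{-2}$ apart. Those within $e^{-K/L^2}$ of $Z$ therefore have distinct nearest points in $Z$. This gives the matching. ∎

## 5 Limits of Inference

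We first show that the data reveal almost nothing beyond $\Phi(Z)$. Next we show that $\Phi(Z)$ does not locate the events when $\beta<1$.

### 5.1 Indistinguishable Mother Processes

Let $P_Z$ be the law of one copy given $Z$, and let $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

We use the following consequence of [7, Theorem 1.2]. Suppose $M$ probability densities lie between two fixed positive constants and have average $u$. Draw one point from each and list the points in random order. The $\chi^2$ divergence of this list from $u^{\otimes M}$ is bounded independently of $M$.

**Proposition 3.** *Fix $\beta>0$. Uniformly over all $Z,Z'\in\mathbb T^M$ with $\Phi(Z)=\Phi(Z')$,*

$$\mathsf H^2(P_Z,P_{Z'})\le e^{-(\beta-o(1))T_*}.$$

*Proof.* Deletion can be applied afterwards, so we may assume $p=1$. List the events in random order. Let $u$ and $u'$ be the averages of the $\varphi_{z_j}$ and of the $\varphi_{z'_j}$. Their Fourier series give $\|u-u'\|_\infty\le e^{-cK^2}$. Define

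$$\psi_j=(\varphi_{z_j}-u)/u,\qquad\psi'_j=(\varphi_{z'_j}-u')/u.$$

Replacing each $\varphi_{z'_j}$ by $u(1+\psi_j')$ changes $P_{Z'}$ by at most $Me^{-cK^2}$ in total variation, which is negligible. We make this replacement. All integrals and norms below refer to powers of $u$, unless stated otherwise.

*Step 1: expansion by degree.* Call a function of $r$ points an element of degree $r$ if it is symmetric and has mean zero in each variable. Multiply elements by taking the tensor product and averaging over permutations. This product is commutative and associative, and $\|fg\|_2\le\|f\|_2\|g\|_2$.

For $f$ of degree $r\le n$, let $[f]_n(y_1,\dots,y_n)$ be the average of $f$ over all $r$-subsets of the $n$ points, and extend linearly. Then $\|[f]_n\|_2^2=\|f\|_2^2/\binom nr$, and different degrees are orthogonal.

The densities of our two laws are $[A]_M$ and $[A']_M$, where

$$A=\prod_j(1+\psi_j)=\sum_aA_a,\qquad A'=\prod_j(1+\psi_j')=\sum_aA'_a,$$

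and $a$ denotes the degree. Fix $\theta<1$ so close to 1 that the densities $u(1+\psi_j/\theta)$ and $u(1+\psi'_j/\theta)$ lie between positive constants. Both families have average $u$. The quoted theorem gives

$$\|[A_a]_M\|_2+\|[A_a']_M\|_2\le C\theta^a.\tag{8}$$

Let $D=\lceil KL\rceil$ and $b=\lfloor(1-\theta)M/2\rfloor$. For $a\le M-b$ and $r\le D$,

$$\binom Ma\Big/\binom M{a+r}\le\Big(\frac{a+D}{b-D}\Big)^r\le\Big(\frac{CD}M\Big)^r\theta^{-a},$$

where we used $1+a/D\le C\theta^{-a/D}$. Put $t=C_2\sqrt{D/M}$ with $C_2$ large. For $g$ of degree $r\le D$ and $a\le M-b$, we obtain

$$\|[A_ag]_M\|_2\le C\theta^{a/2}t^r\|g\|_2.\tag{9}$$

*Step 2: the cumulants nearly agree.* Define

$$\nu_r=\frac{(-1)^{r-1}}r\sum_j\big((\psi_j')^r-\psi_j^r\big),\qquad\nu=\sum_{r\le D}\nu_r,\qquad s=\sum_{r\le D}t^r\|\nu_r\|_2.$$

The formal series $A'$ and $Ae^\nu$ agree in degrees up to $D$.

For $1\le q\le r$, Parseval's identity for Lebesgue measure gives

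$$\Big\|\sum_j(\varphi_{z'_j}^{\otimes q}-\varphi_{z_j}^{\otimes q})\Big\|_2^2\le4M^2\sum_{\|k_1+\dots+k_q\|_V>R}e^{-\sum_l\|k_l\|_V^2}\le4M^2(CL)^{dq/2}e^{-(1-1/L)R^2/q}.$$

Here we used $\sum_l\|k_l\|_V^2\ge R^2/q$ and $\sum_ke^{-\|k\|_V^2/L}\le(CL)^{d/2}$. Expanding the tensor powers in $\nu_r$, we get

$$\|\nu_r\|_2^2\le M^2(CL)^{dr}\big(e^{-(1-1/L)R^2/r}+e^{-cK^2}\big).$$

Since $\log t^{-2}=(1-1/d-o(1))L$, the arithmetic-geometric mean inequality yields

$$s^2\le e^{-(\beta-o(1))T_*}.\tag{10}$$

*Step 3: Hellinger distance.* We need a bound of order $s^2$. To get it, we split off $b$ events that are independent draws from $u$. Let $B_j$ be independent Bernoulli variables with mean $\theta$, and put

$$\tilde A=\mathbb E\Big[\mathbf 1\Big\{\sum_jB_j\le M-b\Big\}\prod_j(1+B_j\psi_j/\theta)\Big]=\sum_aw_aA_a,$$

where $w_a=\Pr\{a+\operatorname{Bin}(M-a,\theta)\le M-b\}$. Then $[\tilde A]_{M-b}$ is nonnegative and has integral at most 1. Moreover, $1-w_a\le e^{-cM}$ for $a\le D$. We claim that

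$$\|[A-\tilde A]_M\|_1\le e^{-cD},\qquad\|[A'-\tilde A(1+\nu)]_M\|_1\le Cs^2+e^{-cD}.\tag{11}$$

The first bound follows from (8). In degrees up to $D$, the second difference equals $A(e^\nu-1-\nu)+(A-\tilde A)(1+\nu)$. By (9), that part has norm at most $Cs^2+Ce^{-cM}$.

In degrees above $D$, the terms of $A'$ and $\tilde A$ are controlled by (8). Each remaining term $w_aA_a\nu_r$ has $a>D/2$ or $r>D/2$. By (9) and $t^r\|\nu_r\|_2\le2M(Ct)^r$, these terms sum to at most $e^{-cD}$. This proves (11).

Let $P_0=[\tilde A]_M$ and $\Delta=[\tilde A\nu]_M$. Then $\Delta$ is the average of $[\tilde A]_{M-b}(y_{S^c})\,[\nu]_b(y_S)$ over $b$-subsets $S$, and $P_0$ is the same average without the second factor. By Cauchy–Schwarz,

$$\int\Delta^2/P_0\le\|[\nu]_b\|_2^2\le s^2.$$

Hence $\mathsf H^2(P_0,(P_0+\Delta)^+)\le s^2$. Squared Hellinger distance is at most $L^1$ distance, so (11) and the triangle inequality give $\mathsf H^2([A]_M,[A']_M)\le Cs^2+Ce^{-cD}$. Since $D/T_*\to\infty$, the proposition follows from (10). ∎

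### 5.2 Size of the Jacobian

Fact (M1) bounds $\mathbb E\log\det JJ^T$ from below by $-CML$. To prove an error as large as the spacing between events, we must remove the factor $L$. We do so by finding a perturbed periodic pattern inside $Z$.

**Lemma 2.** *For fixed $\beta<1$, $\ \mathbb E\log\det(J(Z)J(Z)^T)\ge-CM$.*

*Proof.* Write $\mathcal L=\log\det JJ^*$, using (1) also for complex points. Adding points can only increase $\mathcal L$. For at most $M$ real points, $\operatorname{tr}JJ^*\le CM$, and so $\mathcal L\le CM$.

By Cauchy–Binet, $e^{\mathcal L}$ is the squared norm of the vector of maximal minors. These minors are trigonometric polynomials of degree at most $CK$ in each coordinate. As a function of one real coordinate $x$, $\mathcal L$ is thus a constant plus at most $CK$ terms $\log|e^{2\pi ix}-a|$, each of bounded variance. (Step 1 shows that the determinant is not identically zero.) The Efron–Stein inequality gives $\operatorname{Var}\mathcal L(Z)\le CMK^2\le CM^2$. It therefore suffices to prove

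$$\Pr\{\mathcal L(Z)\ge-CM\}\ge1/2.\tag{12}$$

*Step 1: a periodic pattern.* Let $1-4\gamma=\beta^d$, and fix a large constant $\ell_0$. Choose $B=2^I$ such that $\ell=K/B\in[\ell_0,2\ell_0)$, and let $n_0=\lfloor(1-3\gamma)\ell^d\rfloor$. For $v_1,\dots,v_{n_0}\in[0,1)^d$, let $x$ be the configuration of all points $(v_j+b)/B$ with $b\in\{0,\dots,B-1\}^d$.

For $k\in\Lambda$, write $k/B=\theta+\kappa$ with $\theta\in[-\frac12,\frac12)^d$ and $\kappa\in\mathbb Z^d$. Then $\kappa$ lies in the set $\Omega$ of integer points within distance $\sqrt d$ of the ellipsoid $\|\cdot\|_V\le R/B$. We have $|\Omega|=(1-4\gamma)d\ell^d+O(\ell^{d-1})$. So Lemma 1(b) applies to $\Omega$ and $n_0$ points when $\ell_0$ is large.

Summing over $b$ makes $JJ^*$ block diagonal, with one block for each $\theta$:

$$\mathcal L(x)=\sum_{k\in\Lambda}\log\frac{4\pi^2|k|^2}{K^2\ell^d}+\sum_\theta\log\det\Gamma_\theta.$$

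Here $\Gamma_\theta$ is the Gram matrix of some of the rows in Lemma 1, evaluated at the $v_j$, with each vector $\theta+\kappa$ normalized to length one. The first sum is at least $-CM$.

For the second sum, include all rows of $\Omega$ and allow any unit vector in row $0$. The pair consisting of $\theta$ and that vector ranges over a compact set, and there are finitely many possible $(\Omega,n_0)$. By Lemma 1(b) and continuity, some maximal minor always has a coefficient of modulus at least $c$. By (M2), the full Gram matrix has expected log-determinant at least $-C$ for uniform $v_j$. By Fischer's inequality, the same holds for $\Gamma_\theta$.

We can therefore fix $x$ with $\mathcal L(x)\ge-CM$. We call its points *targets*. Adding $iy$ to all coordinates multiplies row $k$ by $e^{-2\pi y\sum_ak_a}$. Since $\Lambda=-\Lambda$, this leaves $\mathcal L$ unchanged.

*Step 2: Cauchy perturbations.* Let $f$ be a vector-valued trigonometric polynomial of degree $q$ in one variable. For real $x_0$, $0<y\le y'$ and a standard Cauchy variable $\xi$, we claim that

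$$\mathbb E\log|f(x_0+y'\xi)|\ge\log|f(x_0+iy)|-2\pi qy'.\tag{13}$$

Write $f=w^{-q}P(w)$, where $w$ is the variable on the unit circle. By the Fejér–Riesz theorem, there is a scalar polynomial $Q$ of degree at most $2q$, without zeros in the open disc, such that $|Q|=|P|$ on the circle. Then $|P|\le|Q|$ in the disc.

Put $w_0=e^{2\pi ix_0}$, $\rho=e^{-2\pi y}$ and $\rho'=e^{-2\pi y'}$. By Poisson's formula, the left side of (13) equals $\log|Q(\rho'w_0)|$. For $|a|\le1$ we have $|1-a\rho|^2\le(\rho/\rho')|1-a\rho'|^2$. Applying this to each factor of $Q$ proves (13).

Now apply (13) to the vector of minors, one coordinate at a time. Suppose target $j$ is displaced by $y_j\xi_j$, where $y_j>0$ and all coordinates of the $\xi_j$ are independent standard Cauchy variables. Then

$$\mathbb E\,\mathcal L\big((x_j+y_j\xi_j)_j\big)\ge-CM-CK\sum_jy_j.\tag{14}$$

*Step 3: finding the pattern in $Z$.* Let $g_{w,y}$ be the density on $\mathbb T$ of a point $w$ displaced in this way at scale $y$. Choose $A$ with $e^{-d/A}(1-2\gamma)\ge1-\frac52\gamma$. Put $\lambda_0=1-2\gamma$ and $\lambda_i=\gamma/(2i^2)$ for $i\ge1$.

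For $0\le i\le I$ and each dyadic cube $Q$ of side $2^i/B$, take an independent Poisson process with intensity

$$M\lambda_i\int_Qg_{w,y(i)}\,dw,\qquad y(i)=A2^i/B.$$

The union of these processes is homogeneous, with mean at most $(1-\gamma)M$. It can therefore be coupled to be a subset of $Z$ with high probability.

For $w,w'\in Q$ we have $g_{w',y(i)}\ge e^{-d/A}g_{w,y(i)}$. Hence a point of the process of $Q$ can be generated as follows, for any previously chosen $w\in Q$. Toss a coin with success probability $e^{-d/A}$. On success, draw from $g_{w,y(i)}$; otherwise, draw from the residual density.

Treat the cubes in order of increasing $i$. For each point, choose $w$ to be a target in $Q$ that has not yet been served, if there is one. A success serves that target. Conditionally on all counts and coins, the points that serve targets are independent Cauchy perturbations of them, as required in (14).

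Let $M_i=2^{id}\ell^d$. Let $S_Q$ be the number of targets waiting in $Q$ minus the number of successes of $Q$. The number waiting is $n_0$ at level 0. At higher levels it is the sum of $S_{Q'}^+$ over the $2^d$ children $Q'$. Taking a positive part does not increase variance, so independence gives $\operatorname{Var}S_Q\le M_i$. We claim that

$$\mathbb ES_Q\le-\frac{\gamma M_i}{8(i+1)^2},\qquad\mathbb ES_Q^+\le\frac{\operatorname{Var}S_Q}{4|\mathbb ES_Q|}\le\frac{2(i+1)^2}\gamma.$$

The second statement follows from the first. At level 0, the first holds by the choice of $A$. At level $i\ge1$, the mean number of successes is at least $\gamma M_i/(4i^2)$. By induction, the mean number waiting is at most $2^{d+1}i^2/\gamma$, which is at most half as large when $\ell_0$ is large. This proves the claim.

Chebyshev's inequality at level $I$ shows that all targets are served with high probability. Summing over served targets and using $d\ge2$,

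$$\mathbb E\,K\sum_jy_j\le CM+C\sum_{i\ge1}2^i\,\frac M{M_{i-1}}\,i^2\le CM.$$

With probability at least $0.9$, all targets are therefore served and the right side of (14) is at least $-CM$. Since $\mathcal L\le CM$, Markov's inequality then gives $\mathcal L\ge-CM$ with conditional probability at least $0.9$, for a larger $C$. Adding the remaining points of $Z$ proves (12). ∎

### 5.3 Information about the Events

We use the relation between mutual information and mean square error [20], in the form of de Bruijn's identity.

**Proposition 4.** *Fix $\beta<1$. There is $c>0$ such that, for large $M$, every estimator $\hat Z$ based on $\Phi(Z)$ and independent randomness has $\mathbb E\operatorname{err}(Z,\hat Z)\ge c$.*

*Proof.* Let $G$ and $G'$ be independent standard Gaussian vectors. For $0<\delta<t\le1$, put $U_t=Z+tG/K \pmod 1$ and $Y=\Phi(Z)+\delta G'$. Note that $U_t$ is uniform and independent of $G$. We first show that

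$$I(U_t;\Phi(Z))\le m\log(1/t)+CM.\tag{15}$$

Since $\mathbb E|\Phi|^2=m$, we have $I(U_\delta;Y)\le I(Z;Y)\le\frac m2\log(1+\delta^{-2})$. De Bruijn's identity for the heat flow on the torus gives

$$-\tau\frac d{d\tau}I(U_\tau;Y)=\mathbb E\big|\mathbb E[G\mid U_\tau,Y]\big|^2.\tag{16}$$

Fix $\tau\in[\delta,t]$, and write $U=U_\tau$ and $\eta=\tau+\delta/\tau$. Expand $\Phi(Z)=\Phi(U-\tau G/K)$ to first order. In each coordinate $k$, the remainder is $M^{-1/2}$ times a sum of $M$ independent terms with second moments $O(\tau^4)$. These terms have mean zero, because $U$ is uniform, $U$ is independent of $G$, and $k\ne0$. Consequently

$$(\Phi(U)-Y)/\tau=J(U)G+W,\qquad\mathbb E|W|^2\le CM\eta^2.$$

Let $s_1,\dots,s_m$ be the singular values of $J(U)$. Consider the components of $G$ along the right singular vectors with $s_i^2>\eta$. The last display lets us estimate them from $(U,Y)$ with total mean square error at most $CM\eta$. So the right side of (16) is at least

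$$m-\mathbb E\,\#\{i:s_i^2\le\eta\}-CM\eta.$$

The law of the $s_i$ does not depend on $\tau$. Integrating against $d\tau/\tau$ over $[\delta,t]$ gives

$$I(U_t;Y)\le m\log(1/t)+CM+2\,\mathbb E\sum_i\log^+(2/s_i^2).$$

The last sum is at most $m\log2+\operatorname{tr}JJ^T-\log\det JJ^T$. By Lemma 2, its mean is at most $CM$. Letting $\delta\to0$ and using lower semicontinuity of mutual information proves (15).

Now suppose $\mathbb E\operatorname{err}(Z,\hat Z)\le t^2$. On average over $j$, the event $z_j$ lies within $t/K$ of the set $\hat Z$ with probability at least $1-t$. Then the $j$-th point of $U_t$ lies within $2t\log(1/t)/K$ of $\hat Z$, with average probability $1-o(1)$ as $t\to0$, uniformly in $M$. That neighborhood has volume at most $Ct^d\log^d(1/t)$. Subadditivity of entropy yields

$$I(U_t;\hat Z)=-h(U_t\mid\hat Z)\ge(1-o(1))\,dM\log(1/t).$$

Since $m/(dM)\to\beta^d<1$, this contradicts (15) for a small fixed $t$. ∎

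*Proof of Theorem 1(ii).* Take $\beta=1-\varepsilon/2$. Draw $Z'$ from the conditional law of $Z$ given $\Phi(Z)$, and generate $N$ copies of $Z'$. By Proposition 3, $N\,\mathsf H^2(P_Z,P_{Z'})\to0$ uniformly. Replacing the true data by these copies thus changes their joint law with $Z$ by $o(1)$ in total variation.

An estimator applied to the new copies depends only on $\Phi(Z)$ and independent randomness. Since the loss is bounded, Proposition 4 completes the proof. ∎

## 6 Application: Comparison with Poisson Processes

We can now measure how much is gained from the constraint that each mother event is copied at most once per process.

**Corollary 1.** *Suppose instead that, given $Z$, the $X_i$ are independent Poisson processes with the same intensity $\mu_Z=p\sum_j\varphi_{z_j}$. Then Theorem 1 holds with $T_*$ replaced by $R_*^2$.*

*Proof.* For (i), take $\beta^2=1+\varepsilon/2$. For $k\in\Lambda$, the estimator

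$$\frac{e^{\|k\|_V^2/2}}{pN}\sum_i\sum_{x\in X_i}e_k(x)$$

is unbiased for $F_k$. Its variance is at most $Me^{R^2}/(pN)\le e^{-cK^2}$. This replaces Proposition 1.

For (ii), take $\beta^2=1-\varepsilon/2$. If $\Phi(Z)=\Phi(Z')$, the squared Hellinger distance between the two Poisson laws is at most

$$\int(\sqrt{\mu_Z}-\sqrt{\mu_{Z'}})^2\le CM\sum_{\|k\|_V>R}e^{-\|k\|_V^2}\le e^{-(1-o(1))R^2}.$$

This replaces Proposition 3. The rest of the proof is unchanged. ∎

For $d=2$, the dependence within each process thus lowers the required $\log N$ from $8\pi\sigma^2M$ to $4\sigma\sqrt{\pi M\log M}$.

## 7 Conclusion

For uniform mother events on the torus of dimension $d\ge2$, with fixed and known deletion probability and Gaussian jitter, reconstruction becomes possible at $\log N=(1+o(1))T_*$. Cumulants of order about $M^{1/d}/\sqrt{\log M}$ attain this threshold, and no other statistic improves on it.

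The theorem does not cover one-dimensional processes, non-periodic windows, jitter that shrinks with $M$, or unknown parameters and offsets. It is also open whether the threshold can be attained in time polynomial in the size of the data.
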